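# The Cost of Not Retraining: Lower Bounds for Post-Shifting with Example Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a model trained before the example weights are known can be post-shifted to match, within $\epsilon$, a classifier retrained with those weights. Labels are binary, and the weights combine $L$ bounded basis functions with coefficients of $\ell_1$ norm at most one. The learner makes statistical queries and calls a training oracle for the benchmark class. Its budget bounds both the number of queries and their inverse tolerance. Retraining takes one call. We show that pre-training needs budget $\exp(\tilde\Omega(1/\epsilon))$ in the worst case, already for $L\le1/\epsilon$. This holds even if the post-shift uses the best nonnegative weights in the span of the basis, chosen with full knowledge of the task. Budget $L^{O(1/\epsilon)}$ suffices for a post-shift that uses the true weights and a random offset. For that post-shift, and $L$ at least a fixed power of $1/\epsilon$, we show that the optimal budget is $L^{\Theta(1/\epsilon)}$ and that competing with the two constant classifiers takes $\Theta(\epsilon^{-4}\log L)$ samples.

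## 1 Introduction

A classifier often has to be adapted to a metric or a distribution that was unavailable when it was trained. Hiranandani et al. (2021) give an inexpensive way to do this. They probe a black-box metric to elicit example weights in the span of $L$ basis functions, and use the weights to post-shift a pre-trained class probability model $\hat\eta$. Their method PI-EW does this once, and their method FW-EG mixes several post-shifts. Neither retrains the model, which is a main advantage over the approach of Jiang et al. (2020).

The guarantees for both methods contain a term proportional to $\mathbf E\|\eta(x)-\hat\eta(x)\|_1$, where $\eta$ is the true class probability. This term vanishes only if $\eta$ can be learned. Retraining has a guarantee that needs no such condition: weighted training over a class $\mathcal H$ nearly matches the best member of $\mathcal H$. Can better pre-training, for instance by calibration, give post-shifting the same guarantee?

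We show that it can, but that the worst-case cost is exponential in $1/\epsilon$. Better elicitation does not help. In our instances the weight model is exactly correct, and the post-shift may be tuned with unlimited validation data.

The main difficulty is this freedom to tune. A post-shift that fails with the true weights can often be rescued by slightly different ones. We therefore add a small set of *anchor* examples that force any competitive post-shift to be nearly the intended one. The anchors work for exponentially many tasks at once, so they do not reveal which task will arrive.

**Contributions:** (i) We give pre-training procedures that remove the class probability error from the guarantee for PI-EW on binary problems, relative to a class $\mathcal H$ (Theorem 1). (ii) We prove a nearly matching query lower bound against optimally tuned post-shifts (Theorem 2). This is our main result. (iii) For post-shifts with the true weights, we prove tight query and sample lower bounds (Theorem 3).

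**Notations:** $c$ and $C$ denote positive absolute constants that may change from line to line. We set $\operatorname{sign}(0)=-1$. A tilde hides powers of $\log(1/\epsilon)$.

## 2 Problem Setup

Let $\mu$ be a training distribution on $\mathcal X\times\{\pm1\}$. A classifier $h:\mathcal X\to[-1,1]$ predicts $+1$ with probability $(1+h(x))/2$. The learner knows a benchmark class $\mathcal H$ and $L\ge2$ basis functions $\phi^1,\dots,\phi^L:\mathcal X\to[0,1]$, with $\phi^1\equiv1$.

**Weighted Metrics.** Coefficients $\alpha\in\mathbb R^{2L}$ define weights $W_\pm=\sum_\ell\alpha_\pm^\ell\phi^\ell$ and a metric
$$\mathcal E_W[h]=\mathbf E_\mu\big[W_y(x)(1+yh(x))/2\big].$$
We call $W$ a *task* if $W_\pm\ge0$ and $\|\alpha\|_1\le1$. The *regret* of a classifier $g$ is $\sup_{h\in\mathcal H}\mathcal E_W[h]-\mathcal E_W[g]$.

All tasks in our lower bounds have $W_\pm\in[0.1,0.3]$. Up to a bounded factor, $\mathcal E_W$ is then the accuracy on the true distribution $D(x,y)\propto W_y(x)\mu(x,y)$. Assumption 1 of Hiranandani et al. holds for this pair with slack $\nu=0$ and norm bound $B=10$.

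**Post-shifts.** A model is a function $p:\mathcal X\to[-1,1]$, with class probabilities $\hat\eta_\pm=(1\pm p)/2$. Its post-shift by $W$ predicts the sign of
$$m_W(x,p)=W_+(x)\frac{1+p}{2}-W_-(x)\frac{1-p}{2}\qquad\text{at }p=p(x).$$
A *pre-trainer* is a randomized algorithm that accesses $\mu$ and outputs $p$ without seeing the task. We consider two ways to deploy its output.

- **True weights.** The pre-trainer also outputs an offset $\xi\in\mathbb R$, and we predict $\operatorname{sign}(m_W(x,p(x))+\xi)$. With $\xi=0$ this is PI-EW with perfect elicitation.
- **Tuned weights.** We use the post-shift that maximizes $\mathcal E_W$ among all *admissible* weights $W'$. These are the weights in the span of the basis with $W'_++W'_-\ge0$ on $\mathcal X$. Their coefficients may be arbitrarily large.

The offset amounts to using the admissible weights $(W_++\xi,W_--\xi)$, so tuning is at least as good. Since $\mathcal E_W$ is affine, tuning is also at least as good as any mixture of admissible post-shifts, the kind of classifier that FW-EG builds.

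A pre-trainer is *$\epsilon$-accurate* if its expected regret is at most $\epsilon$ for every $\mu$ and every task.

**Access to the Training Distribution.** In the *sample model*, the pre-trainer receives $n$ independent examples. In the *query model*, it adaptively submits functions $q:\mathcal X\times\{\pm1\}\to[-1,1]$. With *budget* $N$, it may submit $N$ of them, and for each it receives

- a number within $1/N$ of $\mathbf E_\mu[q]$, and
- a classifier $h\in\mathcal H$ that maximizes $\mathbf E_\mu[q(x,y)h(x)]$ to within $1/N$.

Accuracy must hold for every valid oracle, and computation is unrestricted. This is the statistical query model of Kearns (1998) with a training oracle added.

Once $W$ is known, retraining takes the single query $q=yW_y(x)$ at tolerance $\epsilon$. For finite $\mathcal H$ it takes $O(\epsilon^{-2}\log|\mathcal H|)$ samples.

## 3 Pre-training for All Example Weights

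Let $\xi$ be independent of $p$, and put $F(t)=\mathbf E\operatorname{sign}(t+\xi)$. Averaged over $\xi$, the deployed classifier is $g=F(m_W)$. We have
$$yW_y=m_W+(y-p)\frac{W_++W_-}{2},\qquad |t|-tF(t)\le2\mathbf E|\xi|.$$
Hence, for every classifier $h$,
$$\mathcal E_W[h]-\mathcal E_W[g]\le\mathbf E|\xi|+\tfrac14\mathbf E\big[(y-p)(W_++W_-)(h-F(m_W))\big].\tag{1}$$

We choose $\xi$ so that $F$ is a polynomial of degree $K$. Since $m_W=\sum\alpha^\ell_\pm\psi^\ell_\pm$ with $\psi^\ell_\pm=\pm\phi^\ell(1\pm p)/2$, the last term of (1) is then controlled by tests that do not depend on $W$.

**Algorithm 1** (degree $K$, threshold $\theta$)

1. Initialize $p\equiv0$.
2. Take as tests the functions $\pm\phi^\ell h$ for $h\in\mathcal H$, and $\pm\phi^\ell$ times each monomial of degree at most $K$ in the $\psi^{\ell'}_\pm$.
3. Find a test $u$ with $\mathbf E[(y-p)u]\ge\theta/2$, or certify that this correlation is at most $\theta$ for all tests.
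4. In the first case, replace $p$ by $p+\theta u/2$, clip to $[-1,1]$, and return to step 2. In the second case, output $p$.

## 4 Theoretical Guarantees

**Theorem 1 (Upper bounds).** *For every basis, class $\mathcal H$ and $\epsilon\in(0,1)$, there are $\epsilon$-accurate pre-trainers for true weights that use*

*(a) budget $L^{O(1/\epsilon)}$ in the query model;*

*(b) $O(\epsilon^{-4}\log L+\epsilon^{-2}\log|\mathcal H|)$ samples, if $\mathcal H$ is finite.*

*In (a), the regret averaged over $\xi$ is at most $\epsilon$ simultaneously for all $\|\alpha\|_1\le1$, including those that give negative weights.*

To apply (a) in the setting of Hiranandani et al., suppose that a linear metric is uniformly within $\nu$ of $\mathcal E_W$, where $\|\alpha\|_1\le B$. Suppose also that elicitation returns $\hat\alpha$ with $\|\hat\alpha-\alpha\|_2\le\kappa$, and put $B'=B+\sqrt{2L}\kappa$. Applying (a) to $\hat\alpha/B'$ shows that PI-EW with offset $B'\xi$ has regret at most
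$$B'\epsilon+2\sqrt{2L}\,\kappa+2\nu .$$
This is their bound, relative to $\mathcal H$, with $\epsilon$ in place of the class probability error. Our main result shows that this improvement cannot be made much cheaper.

**Theorem 2 (Lower bound for tuned weights).** *For every sufficiently small $\epsilon$, each of the following holds for some finite $\mathcal X$, some basis with $L\le1/\epsilon$, and some $\mathcal H$.*

*(a) Every $\epsilon$-accurate pre-trainer for tuned weights needs budget*
$$N\ge\exp\Big(\frac{c}{\epsilon\log^7(1/\epsilon)}\Big).$$

*(b) $\mathcal H$ consists of all classifiers that are constant on each cell of a known partition with at most $1/\epsilon$ cells, and every such pre-trainer needs budget $N\ge\exp\big(c\,\epsilon^{-2/3}/\log^9(1/\epsilon)\big)$.*

Repeating basis functions extends the theorem to larger $L$. For $1/\epsilon\le L\le\operatorname{poly}(1/\epsilon)$, the worst-case budget is therefore $\exp(\tilde\Theta(1/\epsilon))$. In (b), retraining is a weighted vote in each cell, so the separation does not rely on a powerful training oracle.

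Without tuning, even the simplest benchmark is hard, and the dependence on $L$ is sharp.

**Theorem 3 (Lower bounds for true weights).** *Let $\epsilon$ be sufficiently small. Let $\mathcal X=\{\pm1\}^{L-1}$, with basis functions $1$ and $(1+x_i)/2$, and let $\mathcal H$ consist of the two constant classifiers. Every $\epsilon$-accurate pre-trainer for true weights needs*

*(a) budget $L^{c/\epsilon}$ in the query model, if $L\ge\epsilon^{-2}$;*

*(b) $c\,\epsilon^{-4}\log L$ samples in the sample model, if $L\ge\epsilon^{-6}$.*

Both parts match Theorem 1 up to the constant $c$.

## 5 Related Work

**One model for many losses.** Our question for true weights is an instance of omniprediction (Gopalan et al., 2022). For binary labels and losses that do not depend on $x$, the sample complexity is $\tilde O(\epsilon^{-2})$, as for a single loss (Okoroafor et al., 2025). This remains true over many subgroups (Balakrishnan et al., 2025). Example weights differ because they move the decision threshold as $x$ varies, and Theorem 3(b) shows that this changes the rate.

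Kim and Perdomo (2023) allow finite families of losses that depend on $x$, using a number of oracle calls linear in the size of the family. The proof of Theorem 2 uses at most $2^k$ tasks and forces budget $2^{k/8}$ at $\epsilon=1/\operatorname{poly}(k)$. A polynomial dependence on the size of the family is thus necessary in our query model.

**Hardness of calibration.** The closest lower bounds we know are those of Gopalan et al. (2024). They give conditional hardness results for auditing decision calibration and projected smooth calibration. Okoroafor (2026) proves lower bounds for multicalibration with a training oracle. Calibration is a sufficient condition for good post-processing, so its hardness leaves other routes open. Our bounds concern the regret itself and hold for every pre-trainer in the respective access model. They also differ from examples in which post-processing a particular trained predictor is suboptimal (Woodworth et al., 2017).

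**Techniques.** Theorem 1 combines known ideas:

- inequality (1) follows loss outcome indistinguishability (Gopalan et al., 2023);
- the updates come from multicalibration (Hébert-Johnson et al., 2018) and defensive forecasting (Vovk et al., 2005);
- Hartline et al. (2025) add noise before making decisions;
- Shalev-Shwartz et al. (2011) and Gopalan et al. (2024) use polynomial approximations of smoothed thresholds.

Hiding a parity from statistical queries is due to Kearns (1998) and Blum et al. (1994). The new ingredients are the anchors and the rigidity argument of Appendix B.

## 6 Conclusion and Discussion

Post-shifting with example weights can match retraining without accurate class probabilities. In the query model, the worst-case cost is exponential in $1/\epsilon$ up to logarithms in the exponent, however well the weights are tuned.

The lower bounds concern models trained before the task is known and post-shifts that use the given basis. The query bounds are not running time bounds for algorithms that inspect individual examples. We leave open the sample complexity for tuned weights, and the right exponent between $2/3$ and $1$ for the classes in Theorem 2(b).

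## References

- Balakrishnan, Haghtalab, Hsu, Lee, Zhao (2025). Panprediction: Optimal predictions for any downstream task and loss. arXiv:2510.27638.
- Blum, Furst, Jackson, Kearns, Mansour, Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC.
- Goldberg, Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Gopalan, Kalai, Reingold, Sharan, Wieder (2022). Omnipredictors. ITCS.
- Gopalan, Hu, Kim, Reingold, Wieder (2023). Loss minimization through the lens of outcome indistinguishability. ITCS.
- Gopalan, Hu, Rothblum (2024). On computationally efficient multi-class calibration. arXiv:2402.07821.
- Hartline, Wu, Yang (2025). Smooth calibration and decision making. FORC.
- Hébert-Johnson, Kim, Reingold, Rothblum (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. ICML.
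- Hiranandani, Mathur, Narasimhan, Milani Fard, Koyejo (2021). Optimizing black-box metrics with iterative example weighting. arXiv:2102.09492.
- Jiang, Adigun, Narasimhan, Milani Fard, Gupta (2020). Optimizing black-box metrics with adaptive surrogates. ICML.
- Kearns (1998). Efficient noise-tolerant learning from statistical queries. *JACM*.
- Kim, Perdomo (2023). Making decisions under outcome performativity. arXiv:2210.01745.
- O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Okoroafor (2026). The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363.
- Okoroafor, Kleinberg, Kim (2025). Near-optimal algorithms for omniprediction. FOCS.
- Shalev-Shwartz, Shamir, Sridharan (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Computing*.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Vovk, Takemura, Shafer (2005). Defensive forecasting. AISTATS.
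- Woodworth, Gunasekar, Ohannessian, Srebro (2017). Learning non-discriminatory predictors. COLT.

## A Proof of Theorem 1

For part (a) we draw the offset from the classical Jackson kernel.

**Lemma 4 (Polynomial offset).** *For every $K\ge1$ there is a random $\xi$ with $\mathbf E\xi^2\le C/K^2$ such that, on $[-1,1]$, $F$ is a polynomial of degree at most $K$. Its coefficients have $\ell_1$ norm at most $3^{K+1}$.*

*Proof.* Let $j$ be the largest odd integer with $4j-3\le K$. Give $\xi$ a density on $[-1,1]$ proportional to the even polynomial $(T_j(t)/t)^4$, where $T_j$ is the Chebyshev polynomial. Then $F(t)$ is twice the integral of the density from $0$ to $t$, and has degree $4j-3$.

We have $|T_j(t)|=|\sin(j\arcsin t)|\le\min(1,j|t|)$, and $|T_j(t)|\ge2j|t|/\pi$ for $|t|\le1/j$. So the normalizing constant is at least $cj^3$, and the unnormalized second moment is at most $Cj$.

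Since $|F|\le1$, its Chebyshev coefficients are at most $2$ in absolute value. By the three-term recurrence, the coefficients of $T_i$ have $\ell_1$ norm at most $3^i$. Summing over $i\le K$ gives the last claim. ∎

*Proof of Theorem 1(a).* Take $K=O(1/\epsilon)$ so that $\mathbf E|\xi|\le\epsilon/3$, and run Algorithm 1 with $\theta=\epsilon3^{-K-2}$. At termination, (1) bounds the regret by $\epsilon/3+\theta+3^{K+1}\theta\le\epsilon$ whenever $\|\alpha\|_1\le1$.

To implement step 3, use tolerance $\theta/20$. The $2L$ queries $\pm(y-p)\phi^\ell/2$ return nearly maximal tests of the first kind. Estimate the correlations of these tests and of the at most $2L(2L+1)^K$ monomial tests, and update if an estimate exceeds $0.7\theta$.

Each update lowers $\mathbf E(y-p)^2$ by at least $\theta^2/4$, and clipping cannot raise it. There are thus at most $4/\theta^2$ updates, and the budget is $L^{O(K)}$. ∎

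*Proof of Theorem 1(b).* Let $K$ be the least odd integer above $4/\epsilon^2$, and let $\xi$ be the median of $K$ independent uniform variables on $[-1,1]$. Then $\mathbf E\xi^2=1/(K+2)$. Moreover $F(t)=\operatorname{Maj}(t,\dots,t)$, where $\operatorname{Maj}:[-1,1]^K\to[-1,1]$ is the multilinear extension of majority.

Now $m_W$ is a convex combination of the $4L$ functions $\pm\psi^\ell_\pm$. By multilinearity, $F(m_W)$ is a convex combination of the $(4L)^K$ functions obtained by substituting these into $\operatorname{Maj}$. Let $\mathcal U$ contain the products of $\pm\phi^\ell$ with each such function and with each $h\in\mathcal H$. Its members $u(x,p)$ are continuous in $p$, and $\log|\mathcal U|=O(K\log L+\log|\mathcal H|)$.

Run exponential weights over $\mathcal U$, with gain $(y_t-p_t(x_t))u(x_t,p_t(x_t))$ on example $t$. To define $p_t$, let $\bar u_t$ be the weighted average test before round $t$. Let $p_t(x)$ be the least zero of $\bar u_t(x,\cdot)$ in $[-1,1]$, or its constant sign if it has no zero. The gain of $\bar u_t$ is then nonpositive for either label. So every test has total gain at most $C\sqrt{n\log|\mathcal U|}$.

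Output $p=p_t$ for a uniformly random $t$. Since $p_t$ is independent of example $t$, every $u\in\mathcal U$ satisfies $\mathbf E[(y-p)u]\le C\sqrt{\log|\mathcal U|/n}$, where the expectation includes the training. For fixed $W$ and $h$, the last term of (1) is a fixed convex combination of these quantities. The stated $n$ makes it at most $\epsilon/2$. ∎

## B Proof of Theorem 2

The main steps are as follows.

- Construct a few vectors whose inner products with exponentially many tasks each take at most nine values.
- Show that the signs of a low-rank quadratic at the resulting anchors determine its signs on most of a hypercube (Lemmas 5–6).
- Deduce that a competitive post-shift nearly computes a prescribed majority on the hypercube (Lemma 7).
- Plant labels that penalize this majority and that queries cannot detect (Lemmas 8–9).

### B.1 Preliminaries

In all our instances, the basis consists of $1$ and the functions $(1+\varphi_i)/2$ for features $\varphi_i\in[-1,1]$. Let $w=w_0+\sum_iw_i\varphi_i$ with $\sum_{i\ge0}|w_i|\le1/2$. Then $W_\pm=(1\pm w)/5$ is a task, which we call the task $w$. Writing $f(x)=\mathbf E[y\mid x]$, we have
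$$m_W=(w+p)/5,\qquad\mathcal E_W[h]=\text{const}+V[h]/10,\qquad V[h]=\mathbf E[(f+w)h].\tag{2}$$
From now on we measure regret in units of $V$. It is at most $3$ in absolute value, and $\epsilon$-accuracy bounds its expectation by $10\epsilon$.

For $z\in\{\pm1\}^k$ and $S\subseteq[k]$ of odd size $j$, put $s_S(z)=\sum_{i\in S}z_i$ and $\chi_S=\sin(\pi s_S/2)$. Up to sign, $\chi_S$ is the parity of $S$. For uniform $z$ and any $t\in\mathbb R$, the identity $\sum_{i\ge a}(-1)^i\binom ji=(-1)^a\binom{j-1}{a-1}$ gives
$$\big|\mathbf E[\chi_S\operatorname{sign}(s_S+t)]\big|\le\mathbf E[\chi_S\operatorname{sign}(s_S)]=2^{1-j}\binom{j-1}{(j-1)/2}\ge\frac1{\sqrt{2j}}.\tag{3}$$

For the rest of Appendix B, let $k$ be large, $d=\lceil\log_2(k+1)\rceil$ and $\tau=1/(1000d^2)$. Let $\mathcal S$ be the family of subsets of odd size at least $k/4$, so that $|\mathcal S|\ge2^k/3$. For all $t\ge0$,
$$\Pr(|s_S(z)|\le t)\le Ct/\sqrt k.\tag{4}$$
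This holds for fixed $S\in\mathcal S$ and uniform $z$, and also for fixed $z$ and uniform $S\in\mathcal S$. Indeed, $s_S(z)$ is odd, and its point masses are $O(1/\sqrt k)$. In the second case it is a shifted binomial conditioned on an event of probability at least $1/3$.

### B.2 Rigidity of Quadratics

**Lemma 5 (Small representative sample).** *There are $r=\Theta(k)$ points $z^1,\dots,z^r\in\{\pm1\}^k$ with the following properties.*

*(i) $\sum_js_S(z^j)^2\le Ck^2$ for all $S$.*

*(ii) Let $P$ be a sum of three products of two affine functions, and let $M>0$. If $|P(z^j)|\le M$ for all but at most $r/300$ indices, then $\Pr_z(|P(z)|>11dM)\le k^{-2}$.*

*Proof.* Draw the points independently and uniformly. The sets $\{|P|\le M\}$ are defined by two polynomial inequalities of bounded degree in $O(k)$ parameters, so they have VC dimension $O(k)$ (Goldberg and Jerrum, 1995). The expected maximal gap between their empirical and true probabilities is therefore at most $C\sqrt{k/r}$. Also, an $r\times k$ random sign matrix has expected operator norm at most $C(\sqrt r+\sqrt k)$. See Vershynin (2018) for both facts. With $r$ a large multiple of $k$, some draw satisfies (i) and has maximal gap at most $1/300$.

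For $P$ as in (ii), this gives $\Pr(|P|>M)\le1/150$. Hypercontractivity states that $\|P\|_t\le(t-1)\|P\|_2$ for quadratics and $t\ge2$ (O'Donnell, 2014). With $t=4$, the Paley–Zygmund inequality gives $\Pr(|P|\ge\|P\|_2/2)\ge1/144$. Hence $\|P\|_2\le2M$. With $t=2d$, Markov's inequality gives $\Pr(|P|>4edM)\le e^{-2d}\le k^{-2}$. ∎

We split each sample point into pieces, one for each binary digit of $s_S(z^j)$. Let $J$ be a power of two with $rd\le J<2rd$. Choose distinct rows $e_{j,i}\in\{\pm1\}^J$ of a Hadamard matrix, for $j\le r$ and $0\le i<d$. In $\mathbb R^{k+J}$ define
$$v_{j,i}=(0,e_{j,i})\quad(i<d),\qquad v_{j,d}=\Big(z^j,-\sum_{i<d}e_{j,i}\Big).$$
Thus $\sum_{i\le d}v_{j,i}=(z^j,0)$. Let $Z_j$ consist of $0$, all $\pm v_{j,i}$, and all $v_{j,i}+v_{j,i'}$ with $i\ne i'$.

Write $s_S(z^j)=\sum_{i<d}c_{j,i}$ in binary, where the $c_{j,i}\in\{0,\pm2^i\}$ share a sign. Put
$$\theta_S=\Big(\mathbf 1_S,\ \frac1J\sum_{j,i}c_{j,i}e_{j,i}\Big).$$
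Then $\langle\theta_S,v_{j,i}\rangle=c_{j,i}$ for $i<d$, and $\langle\theta_S,v_{j,d}\rangle=0$. So for $\zeta\in Z_j$, the set
$$\Omega(\zeta)=\{\langle\theta_S,\zeta\rangle:S\in\mathcal S\}$$
has at most nine elements, all in $[-2k,2k]$. By Cauchy–Schwarz, orthogonality and Lemma 5(i),
$$\|\theta_S\|_1\le k+\Big(\sum_{j,i}c_{j,i}^2\Big)^{1/2}\le Ck.\tag{5}$$

**Lemma 6 (Rigidity).** *Let $Q(\zeta,s)$ be a difference of two products of two affine functions on $\mathbb R^{k+J}\times\mathbb R$. Suppose that for all but at most $r/300$ indices $j$, and all $\zeta\in Z_j$,*
$$Q(\zeta,s)>0\ \text{ for }s\in\{1,8\},\qquad Q(\zeta,s)\le0\ \text{ for }s\in\{-1,-8\}.$$
*Then, outside a set of $z\in\{\pm1\}^k$ of probability at most $2k^{-2}$, we have $s\,Q((\tau z,0),s)>0$ whenever $2\le|s|\le4$.*

*Proof.* Call an index good if the hypothesis holds for it. Write
$$Q=P(\zeta)+s\,l(\zeta)+a(s^2-1),$$
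with $l$ affine and $a$ constant. For good $j$, the conditions at $s=\pm1$ give $l>0$ and $|P|\le l$ on $Z_j$. Rescale so that $l(0)=1$. Positivity at $\pm v_{j,i}$ gives $|l(v_{j,i})-1|<1$. Hence $|P|\le l\le3$ on $Z_j$. At $\zeta=0$, the conditions at $s=\pm8$ give $|P(0)+63a|\le8$. As $|P(0)|\le1$, we get $|a|\le1/7$.

Split $P$ into homogeneous parts $P(0)+P_1+P_2$. Let $v,v'$ be distinct pieces with the same good index. The values at $0$ and $\pm v$ give $|P_1(v)|\le3$ and $|P_2(v)|\le6$. Also
$$|P_2(v+v')-P_2(v)-P_2(v')|=|P(v+v')-P(v)-P(v')+P(0)|\le12.$$
Since $(z^j,0)$ is the sum of $d+1$ pieces,
$$|P(\tau z^j,0)-P(0)|\le3\tau(d+1)+6\tau^2(d+1)^2\le9\tau d.$$
The function $z\mapsto P(\tau z,0)-P(0)$ has the form required in Lemma 5(ii). Its absolute value is therefore at most $99\tau d^2<0.1$, except with probability $k^{-2}$. The same argument applies to $l$.

Outside the two exceptional sets,
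$$\operatorname{sign}(s)\,Q((\tau z,0),s)\ge0.9|s|-1.1-(s^2-1)/7.$$
The right side is concave in $|s|$ and positive at $|s|=2$ and $|s|=4$. ∎

### B.3 The Hard Instance

Each example has a feature vector $(\zeta,o)\in\mathbb R^{k+J}\times\mathbb R$ with $\|\zeta\|_\infty\le d+1$ and $|o|\le3k$. Dividing by these bounds gives features as in B.1, with $L=k+J+2=O(kd)$. By (5), there is $\lambda=\Theta(1/(kd))$ such that
$$w_S=\lambda(\langle\theta_S,\zeta\rangle+o)$$
is a task for every $S\in\mathcal S$. For each *scale* $b\in\{0,\dots,d-1\}$ put $\delta_b=\tau2^{b-1}$. The $2d$ *reference tasks* are the constants $w\equiv\pm\lambda\delta_b/4$.

**The core** has mass $\rho\le1/2$, spread uniformly over $z\in\{\pm1\}^k$. The features are $\zeta=(\tau z,0)$ and $o=0$, so that $w_S=\lambda\tau s_S(z)$. The label mean is $f=0$ under the null distribution $\mu_0$, and $f=-\gamma\chi_S$ under the planted distribution $\mu_S$.

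**The anchors** share the remaining mass equally and are the same under all these distributions. There is one anchor for each tuple $(b,j,\zeta,\omega,s,\sigma)$ with
$$\zeta\in Z_j,\qquad\omega\in\Omega(\zeta),\qquad s\in\{\pm1,\pm8\},\qquad\sigma\in\{\pm1\}.$$
Its features are $(\zeta,\delta_bs-\omega)$ and its label mean is $f=\sigma\lambda\delta_b/2$. There are $O(rd^3)$ anchors. Two anchors that differ only in $\sigma$ are *twins*; they are distinct examples with the same features.

An anchor is *active* for $S$ if $\omega=\langle\theta_S,\zeta\rangle$. On an active anchor of scale $b$, the optimal prediction is $\operatorname{sign}(s)$ for task $w_S$, and it is $\sigma$ for both reference tasks of scale $b$. In all three cases $|f+w|\ge\lambda\delta_b/4$. Hence there is
$$\epsilon_0=\Theta(\lambda\tau/d^3)=\Theta\big(1/(kd^6)\big)$$
such that $r/900$ mistakes on these anchors cost at least $2^b\epsilon_0$ in any of the three tasks.

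We set $\rho\gamma=c_0\epsilon_0\sqrt k$ for a small constant $c_0$ chosen below. Members of $\mathcal H$ take arbitrary values in $[-1,1]$ on the anchors. The remaining choices differ between the two parts of the theorem.

- **Part (a):** $\rho=1/2$. On the core, $\mathcal H$ allows all polynomials of degree at most $k/10$ with values in $[-1,1]$.
- **Part (b):** $\gamma=1$. On the core, $\mathcal H$ allows all constants in $[-1,1]$.

For large $k$, both choices satisfy $\rho\le1/2$ and $\gamma\le1$.

### B.4 Regret of Tuned Post-shifts

Fix any model $p$. Let $g_b^\pm$ be its tuned post-shifts for the reference tasks under $\mu_0$, and let $R_0$ be the sum of their $2d$ regrets. Each of these regrets is nonnegative, because $\mathcal H$ contains the optimal classifier $\operatorname{sign}(f+w)$.

Let $\mathcal M_b$ be the set of core points where $g_b^+=-1$ or $g_b^-=+1$. Counting the cost of these mistakes gives $\sum_b2^b\Pr_z(\mathcal M_b)\le4R_0/(\rho\lambda\tau)$. Define
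$$I_S=\sum_b\Pr_z\big(z\in\mathcal M_b,\ |s_S(z)|<2^{b+1}\big).$$
The sets $\mathcal M_b$ do not depend on $S$, so (4) gives
$$\mathbf E_SI_S\le\frac{CR_0}{\rho\lambda\tau\sqrt k}.\tag{6}$$

**Lemma 7 (Anchors force the majority).** *Let $S\in\mathcal S$, and let $g$ be any admissible post-shift of $p$. Let $R\ge0$ be the value that $g$ loses on the anchors in task $w_S$, relative to $\operatorname{sign}(f+w_S)$. Then, on the core,*
$$\Delta:=\Pr_z\big(g(z)\ne\operatorname{sign}s_S(z)\big)\le\frac{C(R+R_0)}{\epsilon_0\sqrt k}+I_S+\frac{4d}{k^2}.$$

*Proof.* Assign $z$ to the scale $b$ with $2^b\le|s_S(z)|<2^{b+1}$. By (4), the scales with $2^b\epsilon_0\le R+R_0$ contribute at most the first term.

Fix a scale with $2^b\epsilon_0>R+R_0$. Each of $g,g_b^+,g_b^-$ makes fewer than $r/900$ mistakes on the active anchors of this scale. So for all but at most $r/300$ indices $j$, all three are correct on every active anchor with indices $(b,j)$.

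Use the coordinates $(\zeta,s)$, where $s=(\langle\theta_S,\zeta\rangle+o)/\delta_b$. On active anchors of scale $b$, this $s$ equals the index $s$. Write the score of $g$ as $a_0+a_1p$, and that of either reference post-shift as $a_0'+a_1'p$. The four coefficients are affine in $(\zeta,s)$, and admissibility means that $a_1,a_1'\ge0$ on $\mathcal X$. The quadratic $Q=a_0a_1'-a_0'a_1$ does not involve $p$. For every value of $p$,
$$Q=a_1'(a_0+a_1p)-a_1(a_0'+a_1'p).\tag{7}$$

Consider active twins on which both classifiers are correct. The reference post-shift separates them, so $a_1'>0$ there. If $s>0$, evaluating (7) at the twin with $\sigma=-1$ gives $Q>0$. If $s<0$, evaluating it at the twin with $\sigma=+1$ gives $Q\le0$. Thus Lemma 6 applies for each of the two reference post-shifts.

Now take a core point $z\notin\mathcal M_b$ of scale $b$, outside the two exceptional sets. It has $s=s_S(z)/2^{b-1}$, so $2\le|s|<4$.

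- If $s>0$, use $g_b^+$. Its score is positive and $Q>0$, so (7) gives $a_0+a_1p>0$.
- If $s<0$, use $g_b^-$. Its score is nonpositive and $Q<0$, so (7) gives $a_0+a_1p<0$.

In both cases $g(z)=\operatorname{sign}s_S(z)$. Summing over the scales finishes the proof. ∎

**Lemma 8 (Every model fails some task).** *Let $R_S$ be the regret of the tuned post-shift of $p$ for task $w_S$ under $\mu_S$. If $c_0$ is small enough and $k$ is large, then*
$$\mathbf E_SR_S\ge c_0\epsilon_0/2-CR_0/\rho.$$

*Proof.* We compare with a classifier $h_S\in\mathcal H$ that is optimal on the anchors. Write $G=\mathbf E_z[|s_S|-s_Sh_S]$.

In part (a), take $h_S=F(s_S/k)$ on the core, using Lemma 4 with $K=\lfloor k/10\rfloor$. By (4),
$$G\le2\mathbf E\big[|s_S|\,\mathbf 1\{|s_S|\le k|\xi|\}\big]\le Ck^2\,\mathbf E\xi^2/\sqrt k\le C/\sqrt k.$$
So $\rho\lambda\tau G=O(\epsilon_0d^3/\sqrt k)$. In part (b), take $h_S=0$ on the core. Then $G\le\sqrt k$ and $\rho\lambda\tau G=O(\epsilon_0/d^3)$. In both parts $\rho\lambda\tau G=o(\epsilon_0)$, and $\mathbf E_z[\chi_Sh_S]=0$ because $|S|>k/10$.

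Let $g$ be the tuned post-shift. On the core we have $\mathbf E_z[s_Sg]\le\mathbf E_z|s_S|$, and (3) gives $\mathbf E_z[\chi_Sg]\ge1/\sqrt{2k}-2\Delta$. Therefore
$$R_S\ge R-\rho\lambda\tau G+c_0\epsilon_0\sqrt k\Big(\frac1{\sqrt{2k}}-2\Delta\Big).$$
Insert Lemma 7, and choose $c_0$ so that $2c_0C\le1$ for the constant $C$ there. The terms in $R$ then have a nonnegative sum. For large $k$ we obtain
$$R_S\ge c_0\epsilon_0/2-R_0-2c_0\epsilon_0\sqrt k\,I_S.$$
Average over $S$, using (6) and $\epsilon_0=O(\lambda\tau)$. ∎

### B.5 Hiding the Planted Labels

Fix an exact oracle for $\mu_0$. Let the oracle for $\mu_S$ give the same answer whenever that answer is valid, and an exact answer otherwise.

**Lemma 9 (Indistinguishability).** *Run a pre-trainer of budget $N$ on $\mu_0$ and on $\mu_S$ with the same coins, for uniform $S\in\mathcal S$. The outputs differ with probability at most $12N^32^{-k/2}$.*

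*Proof.* Fix the coins, and hence the queries made under $\mu_0$. The answer to a query $q$ is valid for $\mu_S$ if $|\mathbf E_{\mu_S}[qh]-\mathbf E_{\mu_0}[qh]|\le1/(2N)$ for all $h\in\mathcal H$, a class that includes $h\equiv1$.

Put $\bar q(z)=(q(z,1)-q(z,-1))/2$. The difference above is at most $|\mathbf E_z[\chi_S\bar qh]|$. On the core, $h$ has degree at most $k/10$ and $\|h\|_2\le1$. By Cauchy–Schwarz,
$$\sup_{h\in\mathcal H}|\mathbf E_z[\chi_S\bar qh]|^2\le\sum_{|T|\le k/10}\widehat{\bar q}(S\triangle T)^2.$$
By Parseval's identity, the right side sums over $S$ to at most $\sum_{i\le k/10}\binom ki\le2^{k/2}$. Each answer is thus invalid for at most $4N^22^{k/2}$ sets. Take a union bound over the $N$ queries and use $|\mathcal S|\ge2^k/3$. ∎

*Proof of Theorem 2.* Suppose an $\epsilon$-accurate pre-trainer has budget $N\le2^{k/8}$. Its output under $\mu_0$ is independent of $S$ and satisfies $\mathbf ER_0\le20d\epsilon$. Accuracy under $\mu_S$, together with Lemmas 8 and 9, gives
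$$10\epsilon\ge c_0\epsilon_0/2-Cd\epsilon/\rho-72\cdot2^{-k/8}.$$
For large $k$, this implies $\epsilon\ge c\rho\epsilon_0/d$. That is, $\epsilon\ge c/(kd^7)$ in part (a), and $\epsilon\ge c/(k^{3/2}d^{13})$ in part (b). For a small constant $c'$, these inequalities fail at
$$k=\Big\lfloor\frac{c'}{\epsilon\log^7(1/\epsilon)}\Big\rfloor\qquad\text{and}\qquad k=\Big\lfloor\frac{c'\epsilon^{-2/3}}{\log^9(1/\epsilon)}\Big\rfloor,$$
respectively. So $N>2^{k/8}$ for these values of $k$.

Finally, $L=O(kd)\le1/\epsilon$. In part (b), the cells are the core and the $O(kd^3)$ individual anchors, so there are at most $1/\epsilon$ of them. ∎

## C Proof of Theorem 3

Let $x$ be uniform on $\{\pm1\}^{L-1}$, and use the conventions of B.1. By (2), the deployed classifier is $g=\operatorname{sign}(w+t)$, where $t(x)=p(x)+5\xi$ does not depend on the task.

Let $\mu_0$ have $f\equiv0$. For $0<\lambda\le1/2$, the tasks $w\equiv\lambda$ and $w\equiv-\lambda$ have expected regrets $2\lambda\Pr(t\le-\lambda)$ and $2\lambda\Pr(t>\lambda)$. These probabilities are over $x$ and the output of the pre-trainer. So, under $\mu_0$,
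$$\Pr(|t|>\lambda)\le10\epsilon/\lambda.\tag{8}$$
In both planted instances below, $f$ and $w$ have mean zero. The constant classifiers then have value zero, and the regret is $-V[g]$.

*Proof of Theorem 3(a).* Let $k$ be the largest odd integer at most $1/(800\epsilon)$. Draw $\theta$ uniformly from the vectors in $\{0,\pm1\}^{L-1}$ with $k$ nonzero entries. Put
$$s=\langle\theta,x\rangle,\qquad f=-\sin(\pi s/2),\qquad w=s/(4k).$$

First consider the output $t$ produced under $\mu_0$, which is independent of $\theta$. Given $x$ and $t(x)$, the variable $s$ is a sum of $k$ independent signs. By (8), $|t|\le1/(8k)$ with probability at least $0.9$, and in that case $g=\operatorname{sign}s$. Applying (3) on this event and on its complement gives
$$\mathbf E[-V[g]]\ge\frac{0.8}{\sqrt{2k}}-\frac1{4\sqrt k}\ge\frac{0.3}{\sqrt k}.$$

The proof of Lemma 9, with degree zero in place of $k/10$, shows that the planted run gives a different output with probability at most $4N^3/\binom{L-1}k$. Hence
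$$10\epsilon\ge\frac{0.3}{\sqrt k}-\frac{24N^3}{\binom{L-1}k}.$$
We have $10\epsilon\le0.1/\sqrt k$, and $L\ge\epsilon^{-2}$ gives $\binom{L-1}k\ge L^{k/2}$. So $N^3\ge L^{k/2}/(120\sqrt k)$. ∎

*Proof of Theorem 3(b).* Let $k=\lfloor(40000\epsilon)^{-2}\rfloor$, so that $k\le L^{1/3}$. Fix $k$ disjoint blocks of $M=\lfloor(L-1)/k\rfloor$ coordinates. Let $\theta$ have one nonzero entry in each block, with independent uniform positions and signs. Put
$$w=\langle\theta,x\rangle/(2k),\qquad f=-2w.$$

Suppose that $n\le k^2(\ln L)/6$. Let $\theta'$ be an independent copy of $\theta$. The $\chi^2$ divergence between the planted sample, averaged over $\theta$, and the null sample satisfies
$$1+\chi^2=\mathbf E\Big(1+\frac{\langle\theta,\theta'\rangle}{k^2}\Big)^n\le\Big(1+\frac{\cosh(n/k^2)-1}{M}\Big)^k\le\exp(2L^{-1/6}).$$
For small $\epsilon$, the total variation distance is thus at most $0.005$. With $\lambda=1/(20\sqrt k)$, inequality (8) then gives $\Pr(|t|>\lambda)\le0.01$ under the planted mixture.

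The expected regret is $\mathbf E[w\operatorname{sign}(w+t)]$. Pointwise,
$$w\operatorname{sign}(w+t)\ge|w|-2\lambda-2|w|\,\mathbf 1\{|t|>\lambda\}.$$
We have $\mathbf Ew^2=1/(4k)$ and $\mathbf Ew^4\le3(\mathbf Ew^2)^2$, so Hölder's inequality gives $\mathbf E|w|\ge1/(2\sqrt{3k})$. By Cauchy–Schwarz, the expected regret is at least
$$\frac1{\sqrt k}\Big(\frac1{2\sqrt3}-0.1-0.1\Big)\ge\frac{0.08}{\sqrt k}>10\epsilon.$$
This contradicts $\epsilon$-accuracy, so $n>k^2(\ln L)/6=\Omega(\epsilon^{-4}\log L)$. ∎
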